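# Wilks' theorem with more covariates than events in misspecified Cox models with Gaussian time-dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unpenalized partial likelihood estimator for $n$ subjects when the number $p$ of covariates is comparable to, or larger than, the number $d$ of events. The Cox model may be misspecified, and the coefficients need not be sparse. We assume that survival depends on a fixed number of unknown linear combinations of the covariates, which form a regular low-dimensional regression. The remaining directions are independent Gaussian processes with a common nonnegative correlation function. This function determines an effective number $m$ of controls per event, which is large when covariates decorrelate quickly or events are rare. If $m\to\infty$, $d/\log n\to\infty$ and $p\le(2-\varepsilon)d\log m$, the estimator exists and does not inflate the signal. For null and local effects, the Wald and likelihood ratio statistics then have their classical chi-square limits. This allows $p$ of order $n\log n$. In a smaller range, which can still be of that order, the estimator has the oracle property for effects of constant size. Conversely, $m\to\infty$ is necessary for classical standard errors when $p\asymp d$. The constant 2 is sharp in the Gaussian Cox model with covariates redrawn at equally spaced visits.

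**Keywords:** Partial likelihood; Misspecified model; Time-dependent covariates; Wilks phenomenon; Events per variable; Phase transition

## 1 Introduction

Health records, wearable devices and repeated assays produce survival data with thousands of time-dependent covariates. The number $p$ of covariates often exceeds the number $d$ of events, and sometimes the sample size $n$. The usual advice is to have about ten events per variable [16], so Cox's partial likelihood [7] is normally penalized for such data.

The resulting theory rests on sparsity. Huang et al. [10] and Kong and Nan [11] prove oracle inequalities for the Lasso. Xiao et al. [22] treat the weighted group Lasso in misspecified Cox models with random time-dependent covariates. Their target is the pseudo-true parameter of Struthers and Kalbfleisch [18], assumed to be group sparse with bounded $\ell_1$-norm. They leave confidence intervals and tests open. Debiased estimators [9, 12, 23] provide inference, again under sparsity.

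Without sparsity, classical likelihood theory is known to break down when $p\asymp n$. In logistic regression, Sur and Candès [19] show that the estimator is inflated and has excess variance. Sur et al. [20] show that the likelihood ratio statistic is a rescaled chi-square. Coolen et al. [6] and Zhang et al. [24] find similar distortions in Cox regression with time-fixed covariates. Two guarantees are lost:

1. *Calibration*: the Wald and likelihood ratio statistics are asymptotically chi-square.
2. *Efficiency*: the standard error is the one given by the Fisher information.

We show that time-dependent covariates can restore both, with no penalty or correction, even when $p/n\to\infty$.

Our starting point is a device used in [11, 22]. There the sum over a risk set is replaced by its expectation, and the remainder is bounded separately. In Gaussian directions unrelated to survival, the replacement makes the loss exactly quadratic in every dimension. Any high-dimensional distortion must therefore come from the remainder. Its size depends on how many nearly independent covariate values the risk sets contain, and a subject whose covariates change quickly supplies many. We measure this by an effective number $m$ of controls per event.

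**Contributions.** We assume a regular regression of fixed dimension, embedded in an unknown way among Gaussian directions with a common nonnegative temporal correlation. We also assume $p\gtrsim d\gg\log n$.

- If $m\to\infty$ and $p\le(2-\varepsilon)d\log m$, both guarantees hold for groups of fixed size whose standardized effects are zero or $O(d^{-1/2})$. The hazard need not follow a Cox model (Theorem 4.1).
- In a smaller range, effects of constant size are estimated as well as by an oracle who knows the relevant directions. When $d\asymp n$ and $m=n^{1-o(1)}$, the range is $p\le(1/2-\varepsilon)d\log n$ (Theorem 4.2).
- For $p\asymp d$, the two guarantees cannot both hold if $m$ is bounded. In the Gaussian Cox model with covariates redrawn at equally spaced visits, the estimator ceases to exist at $p=(2+\varepsilon)d\log m$. There, classical inference on null and local effects is valid essentially as long as the estimator exists (Theorem 4.3 and Corollary 4.1).

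The closest antecedent is Owen [15]. He fixes the dimension and the cases in a logistic regression and lets the number of controls grow. The slope then depends on the cases only through their mean, and linearly so for Gaussian controls. We prove such an approximation when the dimension exceeds the number of cases, and derive inference from it.

The constants 2 and $1/2$ are the thresholds for the law of large numbers and the central limit theorem in the random energy model [2, 8]. The first also governs importance sampling [5]. For logistic regression with rare events, the existence boundary $2d\log(n/d)$ can be read off the formula of Candès and Sur [4]. We use rotation invariance as in Zhao et al. [25], and one-sided uniform bounds in the spirit of Mendelson [14].

Section 2 fixes notation, and Section 3 gives the assumptions. Section 4 states the results, which are proved in Section 5.

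## 2 A brief review of Cox models

We observe i.i.d. copies $(T_j,\Delta_j,z_j)$, $j\le n$, of a follow-up time $T$, a failure indicator $\Delta$ and a covariate process $z(t)\in\mathbb R^p$. Their law may depend on $n$. We assume that failures are not tied, and label the subjects so that the failure times are $T_1<\dots<T_d$. Let $R_i=\{j:T_j\ge T_i\}$. The negative log partial likelihood per event is

$$\ell_n(\beta)=\frac1d\sum_{i=1}^d\Big\{\log\sum_{j\in R_i}e^{\beta^\top z_j(T_i)}-\beta^\top z_i(T_i)\Big\}.$$

Let $\pi_{ij}(\beta)$ be the probabilities on $R_i$ proportional to $e^{\beta^\top z_j(T_i)}$. The Hessian of $\ell_n$ is the average over $i$ of the covariance matrices of $z_j(T_i)$ under these probabilities. We say that $\hat\beta$ *exists* if $\ell_n$ has a unique minimizer. In that case $\hat H=\nabla^2\ell_n(\hat\beta)$ is positive definite.

As in [18, 22], the target is

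$$\beta^*=\operatorname*{argmin}_\beta \mathrm E\big[\Delta\{\log R(T,\beta)-\beta^\top z(T)\}\big],\qquad R(t,\beta)=\mathrm E\big[1(T\ge t)e^{\beta^\top z(t)}\big].$$

It equals the true coefficient when the Cox model holds. For a nonrandom $p\times r$ matrix $L$ of rank $r$, the Wald and likelihood ratio statistics are

$$\mathrm W=d\,(\hat\beta-\beta^*)^\top L(L^\top\hat H^{-1}L)^{-1}L^\top(\hat\beta-\beta^*),$$

$$\mathrm{LR}=2d\Big\{\inf_{L^\top\beta=L^\top\beta^*}\ell_n(\beta)-\inf_\beta\ell_n(\beta)\Big\}.$$

For fixed $p$ and a correct, regular model, both converge to $\chi^2_r$ [1]. Under misspecification a sandwich variance is generally needed [13].

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Sums over $(i,j)$ run over $i\le d$ and $j\in R_i$.

## 3 Unpenalized estimation for misspecified Cox models

Limits of random quantities are in probability. Assumed inequalities between random quantities need only hold *with high probability*, that is, with probability tending to one.

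- **(H.1)** There is a nonrandom invertible matrix $A$ with $Az(t)=(x(t),\xi(t))$, where $x(t)\in\mathbb R^k$ and $k$ is fixed. The process $\xi$ is independent of $(T,\Delta,x)$. Its $p_0=p-k$ coordinates are independent centered Gaussian processes with variance one and a common correlation function $K(t,t')\ge0$.

The statistician knows neither $A$ nor $K$. No model is imposed on $(T,\Delta,x)$.

For example, let $z$ be centered Gaussian with covariance $K(t,t')\Sigma$, for any positive definite $\Sigma$. Then (H.1) holds whenever failure and censoring depend on $z$ only through the paths of $k$ linear combinations. These combinations may involve every covariate.

Write $\beta=A^\top(\theta,\gamma)$, so that $\beta^\top z=\theta^\top x+\gamma^\top\xi$. Under (H.1), the population loss is a function of $\theta$ plus $\mathrm P(\Delta=1)|\gamma|^2/2$. Hence $\beta^*=A^\top(\theta^*,0)$. The *oracle estimator* $\hat\theta^o$ minimizes $\ell_n^o(\theta)=\ell_n(\theta,0)$, and we put $\hat H^o=\nabla^2\ell_n^o(\hat\theta^o)$.

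The next assumption concerns only this $k$-dimensional problem.

- **(H.2)** For some constant $C_0$, all risk sets have at least $n/C_0$ members, $|\theta^*|\le C_0$, and $\nabla^2\ell_n^o(\theta)\succeq I/C_0$ for $|\theta-\hat\theta^o|\le1$. Moreover $\hat\theta^o-\theta^*\to0$, and for every fixed $b$,
$$\max_{i\le d}\frac1n\sum_{j\in R_i}e^{b|x_j(T_i)|}=O_P(1).$$

Let $\mathbf K$ be the $d\times d$ matrix with entries $K_{il}=K(T_i,T_l)$. The *effective number of controls per event* is

$$m=n/\|\mathbf K\|,\qquad n/d\le m\le n.$$

Time-fixed covariates give $m=n/d$. Covariates redrawn in $\nu$ periods, each with the same number of failures, give $m=n\nu/d$.

- **(H.3)** $m\to\infty$, $d/\log n\to\infty$ and $p\ge d/C_0$.

Finally, split $AL$ into its first $k$ rows $L_1$ and its remaining rows $L_2$, so that $L^\top\beta=L_1^\top\theta+L_2^\top\gamma$. We call $L$ *weak* if $r$ is fixed,

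$$L_2^\top L_2=I_r\quad\text{and}\quad\sqrt d\,\|L_1\|=O_P(1).$$

We call it *null* if in addition $L_1=0$. The condition on $L_2$ is a normalization, since W and LR depend only on the column space of $L$. In the Gaussian example, a group of covariates absent from the $k$ combinations is null, whatever its correlation with the other covariates.

## 4 Classical inference and its threshold

### 4.1 Key of the analysis

Put $x_{ij}=x_j(T_i)$, $\xi_{ij}=\xi_j(T_i)$, $q_{ij}(\theta)=\pi_{ij}(\theta,0)$, and

$$\kappa=\frac{p_0}d,\qquad\bar\xi=\frac1d\sum_{i=1}^d\xi_{ii}.$$

Then

$$\ell_n(\theta,\gamma)=\ell_n^o(\theta)+\tfrac12|\gamma-\bar\xi|^2-\tfrac12|\bar\xi|^2+D_n(\theta,\gamma),\tag{4.1}$$

where

$$D_n=\frac1d\sum_i\log B_i,\qquad B_i=\sum_jq_{ij}(\theta)e^{\gamma^\top\xi_{ij}-|\gamma|^2/2}.$$

The term $D_n$ corresponds to the normalization error in [22].

Since $|\bar\xi|^2\approx\kappa$, the estimator is not consistent in norm, and a Taylor expansion at $\beta^*$ is unavailable. Nor is $D_n$ uniformly small. With time-fixed covariates, a unit vector $\gamma$ pointing at a subject who is always at risk makes $D_n$ roughly $\sqrt p-\log n$. We proceed in three steps.

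- *Step 1*: Bound $D_n$ uniformly from below, and bound the Hessian from below wherever $D_n$ is small.
- *Step 2*: Show that $\ell_n$ nearly attains the resulting lower bound. This forces $D_n$ to be small near the minimizer.
- *Step 3*: Match the Hessian bound with an upper bound on its trace, and use rotation invariance.

We condition throughout on $\{(T_j,\Delta_j,x_j)\}_{j\le n}$. Outside an event of arbitrarily small probability, the assumptions hold with nonrandom constants and rates, and all our estimates are uniform over such data. We may therefore treat these data as nonrandom. In particular $\bar\xi\sim N(0,I/d)$. The letters $c,C$ denote positive constants that may change from line to line.

### 4.2 Two events with high probability

Both propositions assume (H.1)–(H.3) and, for a fixed $\varepsilon\in(0,1)$,

$$p\le(2-\varepsilon)\,d\log m.\tag{4.2}$$

Let $\Theta=\{(\theta,\gamma):|\theta-\hat\theta^o|\le1,\ |\gamma|\le\sqrt\kappa+2\}$.

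**Proposition 4.1.** *With high probability, for all $(\theta,\gamma)\in\Theta$, we have $D_n\ge-Cm^{-c}$ and*

$$\nabla^2\ell_n(\theta,\gamma)\succeq\operatorname{diag}\big(\nabla^2\ell_n^o(\theta),I\big)-C\{m^{-c}+(D_n)_+\}I.$$

**Proposition 4.2.** *We have*

$$\min_{|\gamma|\le\sqrt\kappa}\ell_n(\hat\theta^o,\gamma)\le\ell_n^o(\hat\theta^o)-\kappa/2+o_P(1).$$

### 4.3 Wilks' theorem, the oracle property and sharpness

**Theorem 4.1.** *Assume (H.1)–(H.3) and (4.2).*

*(a) The estimator exists with high probability, and $|\hat\theta-\theta^*|+|\hat\gamma-\bar\xi|\to0$.*

*(b) For every weak $L$,*
$$\sqrt d\,L^\top(\hat\beta-\beta^*)\Rightarrow N(0,I_r),\qquad L^\top\hat H^{-1}L\to I_r.$$

*(c) For every weak $L$, $\mathrm{LR}-\mathrm W\to0$, and both statistics converge in law to $\chi^2_r$.*

Part (a) says that the inflation factor found in [19, 24] equals one in this regime. Parts (b) and (c) need no sandwich variance, although the model may be wrong.

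Effects of constant size are not weak. For them we need a stronger restriction on $p$.

**Theorem 4.2.** *Assume (H.1)–(H.3) and, for a fixed $\varepsilon>0$,*

$$p/d\le\log\min\{\sqrt m,\ m/\sqrt d\}-\varepsilon\log n.\tag{4.3}$$

*Then $\hat\theta-\hat\theta^o=o_P(d^{-1/2})$. For every vector $L$ with $|AL|=1$,*

$$L^\top(\hat\beta-\beta^*)=L_1^\top(\hat\theta^o-\theta^*)+L_2^\top\bar\xi+o_P(d^{-1/2}),$$

$$L^\top\hat H^{-1}L=L_1^\top(\hat H^o)^{-1}L_1+|L_2|^2+o_P(1).$$

The vector $\sqrt d\,\bar\xi$ is standard normal and independent of the oracle's data. Suppose the oracle obeys classical theory, so that $\hat H^o$ has a nonrandom limit and $(d\hat H^o)^{1/2}(\hat\theta^o-\theta^*)\Rightarrow N(0,I_k)$. Then Theorem 4.2 makes the ordinary Wald interval asymptotically valid for every contrast.

**Theorem 4.3.** *Assume (H.1).*

*(a) Suppose $m\le C_0$ and $d/C_0\le p\le C_0d$. There is $c>0$ such that, for every null vector $L$,*
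$$\mathrm P\big(\hat\beta\text{ exists and }L^\top\hat H^{-1}L\le1+c\big)\to0.$$

*(b) Suppose $K$ takes only the values 0 and 1, and put $\bar m=n\operatorname{rank}(\mathbf K)/d$. If $\bar m\to\infty$ and $p\ge(2+\varepsilon)d\log\bar m$, then with high probability $\hat\beta$ does not exist. For every null $L$, also $\mathrm P(\mathrm{LR}=0)\to1$.*

Part (a) shows that $m\to\infty$ cannot be dropped from Theorem 4.1, whatever the correlation function. In part (b) we always have $\bar m\ge m$, and the two thresholds agree when failures are spread evenly over the periods. The following case needs no unverified condition.

**Corollary 4.1.** *Let $z$ be a centered Gaussian process on $[0,1]$ with covariance $K(t,t')\Sigma$. Assume $\Sigma\succ0$ and*

$$0\le K(t,t')\le e^{1-\nu|t-t'|}$$

*for integers $\nu\to\infty$. Let the hazard be $h_0(t)e^{\beta^{*\top}z(t)}$, where $h_0$ is fixed and bounded with $\int_0^1h_0>0$, and $\beta^{*\top}\Sigma\beta^*=\sigma^2>0$ is fixed. Let censoring be independent, with a fixed law on $[0,1]$ that has an atom at 1. Then $\bar d=\mathrm Ed\asymp n$. Suppose $\liminf p/n>0$, and put*

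$$p^*=2\bar d\log\min(\nu,n).$$

*(a) If $p\le(1-\varepsilon)p^*$, the conclusions of Theorem 4.1 hold. In particular, for every coordinate with $n\beta_j^{*2}=O((\Sigma^{-1})_{jj})$,*
$$\sqrt{d/(\Sigma^{-1})_{jj}}\;(\hat\beta_j-\beta_j^*)\Rightarrow N(0,1),$$
*and its Wald and likelihood ratio statistics converge to $\chi_1^2$.*

*(b) If $\nu\ge n^b$ for some $b\in(1/2,1]$ and $p\le(b-1/2-\varepsilon)\bar d\log n$, the conclusions of Theorem 4.2 hold.*

*(c) Suppose $z$ is constant on each of $\nu$ equal intervals and independent between them. If $p\ge(1+\varepsilon)p^*$, then with high probability $\hat\beta$ does not exist.*

Parts (a) and (b) include Ornstein–Uhlenbeck covariates. No sparsity of $\beta^*$ or $\Sigma^{-1}$ is required.

## 5 Proofs

By (H.2) and Jensen's inequality, $n^{-1}\sum_{j\in R_i}e^{\theta^\top x_{ij}}$ is bounded away from zero and infinity for $|\theta-\hat\theta^o|\le1$. For these $\theta$ and every fixed $b$, it follows that

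$$|\log(nq_{ij}(\theta))|\le C(1+|x_{ij}|),\qquad\sum_jq_{ij}(\theta)e^{b|x_{ij}|}\le C_b.\tag{5.1}$$

Under (H.3) and (4.2), we have $p_0/\log n\to\infty$ and $\kappa/d\to0$. Chi-square tail bounds then give

$$\max_{i,j}|\xi_{ij}|^2\le(1+o_P(1))p_0,\qquad|\bar\xi|^2=\kappa+o_P(1).\tag{5.2}$$

We also use the bound $\sum_{i,l\le d}K_{il}\le dn/m$ repeatedly. All statistics are equivariant, so we work in the coordinates $(\theta,\gamma)$.

### 5.1 Proofs of the theorems

#### 5.1.1 Proof of Theorem 4.1

*Step 1: Localization.* Put $G_n=\ell_n-\ell_n^o(\hat\theta^o)+|\bar\xi|^2/2$. By the two propositions and (5.2), there are numbers $\epsilon_n\to0$ such that, with high probability, $D_n\ge-\epsilon_n$ on $\Theta$ and $G_n\le\epsilon_n$ at some point of $\Theta$. We may enlarge $\epsilon_n$ so that $d\epsilon_n\to\infty$.

The set $\mathcal S=\{G_n\le2\epsilon_n\}$ is convex. By (4.1), on $\mathcal S\cap\Theta$,

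$$\frac{|\theta-\hat\theta^o|^2}{2C_0}+\frac{|\gamma-\bar\xi|^2}2\le3\epsilon_n,\qquad D_n\le2\epsilon_n.$$

Thus $\mathcal S$ meets $\Theta$ but not its boundary, and so $\mathcal S\subset\Theta$. Proposition 4.1 now gives

$$\nabla^2\ell_n\succeq H_-:=\operatorname{diag}\big(I/(2C_0),\,(1-o(1))I\big)\quad\text{on }\mathcal S.\tag{5.3}$$

This proves existence, uniqueness and part (a).

*Step 2: Normality and standard errors.* We have $\operatorname{tr}\hat H_{\gamma\gamma}\le\max|\xi_{ij}|^2$. Hence, for some $\eta_n\to0$, the following event $\mathcal E$ has high probability: $\hat\beta$ exists, and

$$|\hat\gamma-\bar\xi|^2\le\eta_n,\qquad\hat H_{\gamma\gamma}\succeq(1-\eta_n)I,\qquad\operatorname{tr}\hat H_{\gamma\gamma}\le(1+\eta_n)p_0.$$

Applying one rotation to all $\xi_{ij}$ preserves their law and $\mathcal E$. It rotates $\hat\gamma$, $\bar\xi$ and $\hat H_{\gamma\gamma}$ accordingly. Therefore

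$$\mathrm E\big[1_{\mathcal E}\,d\,|L_2^\top(\hat\gamma-\bar\xi)|^2\big]\le\frac{rd\eta_n}{p_0}\to0,$$

$$\mathrm E\big[1_{\mathcal E}\operatorname{tr}L_2^\top\{\hat H_{\gamma\gamma}-(1-\eta_n)I\}L_2\big]\le2r\eta_n.$$

The matrix in braces is positive semidefinite on $\mathcal E$. So

$$\sqrt d\,L_2^\top(\hat\gamma-\bar\xi)\to0,\qquad L_2^\top\hat H_{\gamma\gamma}L_2\to I_r.\tag{5.4}$$

Since $L$ is weak, $\sqrt d\,L_1^\top(\hat\theta-\theta^*)\to0$. This proves asymptotic normality.

By (5.3),

$$(L_2^\top\hat H_{\gamma\gamma}L_2)^{-1}\preceq L_2^\top(\hat H^{-1})_{\gamma\gamma}L_2\preceq(1+o(1))I_r.$$

As $\|\hat H^{-1}\|\le C$ and $L_1\to0$, part (b) follows.

*Step 3: The likelihood ratio.* Let $t=L^\top(\hat\beta-\beta^*)=O_P(d^{-1/2})$. The point $\hat\beta-(0,L_2t)$ satisfies the constraint. On the segment joining it to $\hat\beta$, each linear predictor changes by at most

$$|t|\max_{i,j}|L_2^\top\xi_{ij}|=O_P\big(\sqrt{\log n/d}\big)=o_P(1).$$

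All risk-set probabilities, and hence all risk-set variances, change by a factor $1+o_P(1)$. By (5.4), $\mathrm{LR}\le(1+o_P(1))d|t|^2$.

Since $d\epsilon_n\to\infty$, the constrained infimum is attained in $\mathcal S$ with high probability. Then (5.3) gives

$$\mathrm{LR}\ge d\min_{L^\top u=-t}u^\top H_-u=d\,t^\top(L^\top H_-^{-1}L)^{-1}t=(1-o(1))d|t|^2.$$

Together with (b), this proves (c). ∎

#### 5.1.2 Proof of Theorem 4.2

In this proof, $U\lesssim V$ means that $U=O_P(n^\eta V)$ for every $\eta>0$. Put $\rho=e^\kappa/m$. By (4.3),

$$\rho\le n^{-\varepsilon}d^{-1/2},\qquad e^{2\kappa}\le m,$$

so Theorem 4.1 applies.

Write $q_{ij}=q_{ij}(\hat\theta^o)$. Assumption (H.2) implies $\max|x_{ij}|=o(\log n)$, so $\max nq_{ij}\lesssim1$. Centering $x_{ij}$ within each risk set does not change $\ell_n$. We may thus assume $\sum_jq_{ij}x_{ij}=0$. The oracle score equation then reads $\sum_ix_{ii}=0$.

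We expand at $\beta^\circ=(\hat\theta^o,\bar\xi)$, with probabilities $\pi_{ij}^\circ$ and Hessian $H^\circ$.

*Step 1: Gaussian conditioning.* Let $c_{ij}=K_{ij}$ for $j\le d$, and $c_{ij}=0$ otherwise. The array $\xi_{ij}-c_{ij}\bar\xi$ is independent of $\bar\xi$. Condition on $\bar\xi=a\omega$, with $a>0$ and $|\omega|=1$. We can then write

$$\xi_{ij}=\{X_{ij}+(a-\bar X)c_{ij}\}\omega+\xi_{ij}^\perp.$$

Here $X$ is distributed as one coordinate of $(\xi_{ij})$, and $\bar X=d^{-1}\sum_iX_{ii}$. The array $\xi^\perp$ is centered Gaussian, orthogonal to $\omega$ and independent of $X$. Each of its coordinates has a covariance matrix of norm at most $n/m$.

With high probability, $a^2$ and $a(a-\bar X)$ lie in $[0,\kappa+1]$. Also $\max|X_{ij}|\lesssim1$. Put

$$W_{ij}=e^{aX_{ij}-a^2/2},\qquad W_{ij}'=W_{ij}e^{a(a-\bar X)c_{ij}},\qquad S_i=\sum_jq_{ij}W_{ij}.$$

Then $\pi_{ij}^\circ\propto q_{ij}W_{ij}'$ and $0\le W_{ij}'-W_{ij}\le e^{\kappa+1}c_{ij}W_{ij}$.

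*Step 2: Moment bounds.* Chernoff's method, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives

$$\mathrm P(S_i\le1/2)\le\exp\Big\{-\frac1{8e^{a^2}\sum_jq_{ij}^2}\Big\}\le e^{-c\sqrt n}.$$

So $\min_iS_i\ge1/2$ with high probability. Since $\mathrm EW_{ij}=1$, $\mathrm EW_{ij}^2=e^{a^2}$ and $\sum c_{ij}\le dn/m$, Markov's inequality yields

$$\frac1d\sum_{i,j}\Big\{q_{ij}(W_{ij}'-W_{ij})+\Big|\pi_{ij}^\circ-\frac{q_{ij}W_{ij}}{S_i}\Big|+\pi_{ij}^\circ c_{ij}\Big\}\lesssim\rho,\tag{5.5}$$

$$\frac nd\sum_{i,j}(\pi_{ij}^\circ)^2\lesssim e^\kappa(1+e^{2\kappa}/m)\lesssim e^\kappa.\tag{5.6}$$

Let $u_{ij}$ be a nonrandom array with $\max|u_{ij}|\lesssim1$. Suppose first that $\sum_jq_{ij}u_{ij}=0$, and put $U_i=\sum_jq_{ij}W_{ij}u_{ij}$. Both $U_i$ and $S_i-1$ are centered, with variances $\lesssim e^\kappa/n\le\rho$. Since $0\le\operatorname{Cov}(W_{ij},W_{lj})\le e^{a^2}K_{il}$, the average $d^{-1}\sum_iU_i$ has variance $\lesssim\rho/d$. The identity $U_i/S_i=U_i-U_i(S_i-1)/S_i$ and (5.5) give

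$$\Big|\frac1d\sum_{i,j}\pi_{ij}^\circ u_{ij}\Big|\lesssim\rho+\sqrt{\rho/d}.\tag{5.7}$$

Whether or not $u$ is centered, $\sum_jq_{ij}W_{ij}u_{ij}(X_{ij}-a)$ has mean zero and variance $\lesssim\rho$. Hence, by (5.5),

$$\frac1d\sum_i\Big|\sum_j\pi_{ij}^\circ u_{ij}(\omega^\top\xi_{ij}-a)\Big|\lesssim\sqrt\rho.\tag{5.8}$$

Finally, even if $u$ depends on $X$, (5.6) gives

$$\mathrm E\Big[\Big|\frac1d\sum_{i,j}\pi_{ij}^\circ u_{ij}\xi_{ij}^\perp\Big|^2\,\Big|\,X\Big]\le\frac{p_0n}{md^2}\sum_{i,j}(\pi_{ij}^\circ u_{ij})^2\lesssim\rho.\tag{5.9}$$

Let $\mu_i=\sum_j\pi_{ij}^\circ x_{ij}$. At $\beta^\circ$ we have

$$\nabla_\theta\ell_n=\frac1d\sum_i\mu_i,\qquad\nabla_\gamma\ell_n=\frac1d\sum_{i,j}\pi_{ij}^\circ(\xi_{ij}-\bar\xi),$$

$$H_{\theta\gamma}^\circ=\frac1d\sum_{i,j}\pi_{ij}^\circ(x_{ij}-\mu_i)(\xi_{ij}-\bar\xi)^\top.$$

Thus (5.7)–(5.9) and $\max|\mu_i|\lesssim1$ imply

$$|\nabla_\theta\ell_n(\beta^\circ)|\lesssim\rho+\sqrt{\rho/d},\qquad|\nabla_\gamma\ell_n(\beta^\circ)|+\|H_{\theta\gamma}^\circ\|\lesssim\sqrt\rho.\tag{5.10}$$

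*Step 3: The oracle property.* We have

$$G_n(\beta^\circ)=D_n(\beta^\circ)\le\frac1d\sum_{i,j}q_{ij}(W_{ij}'-1)\lesssim\sqrt\rho.$$

After enlarging $\epsilon_n$, we may assume $\beta^\circ\in\mathcal S$. Let $v=\hat\beta-\beta^\circ$. By (5.3) and (5.10), $|v|\lesssim\sqrt\rho$.

Put $r_{ij}=\log\{\pi_{ij}(\hat\beta)/\pi_{ij}^\circ\}$. It equals $v^\top(x_{ij},\xi_{ij})$ plus a constant depending on $i$. Direct calculation gives

$$\mathcal B:=\frac1d\sum_{i,j}\pi_{ij}^\circ(e^{r_{ij}}-1-r_{ij})=\ell_n(\hat\beta)-\ell_n(\beta^\circ)-v^\top\nabla\ell_n(\beta^\circ)\lesssim\rho.$$

Every summand is nonnegative. The score equation for $\theta$ is

$$0=\nabla_\theta\ell_n(\beta^\circ)+H_{\theta\theta}^\circ v_\theta+H_{\theta\gamma}^\circ v_\gamma+\frac1d\sum_{i,j}\pi_{ij}^\circ(e^{r_{ij}}-1-r_{ij})(x_{ij}-\mu_i).$$

The last two terms are $\lesssim\rho$, and $H_{\theta\theta}^\circ\succeq I/(2C_0)$. Hence $|v_\theta|\lesssim\rho+\sqrt{\rho/d}$, and so $v_\theta=o_P(d^{-1/2})$. The limits (5.4) hold for any fixed direction in the $\gamma$-coordinates, so the expansion of $L^\top\hat\beta$ follows.

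*Step 4: Standard errors.* Let $H_*=\operatorname{diag}(\hat H^o,I)$. Proposition 4.1 and (5.1) give $\hat H\succeq H_*-o_P(1)I$. This proves the upper bound on $L^\top\hat H^{-1}L$.

The quantity $\mathcal B$ is the average Kullback–Leibler divergence between $\pi_i^\circ$ and $\pi_i(\hat\beta)$. By Pinsker's inequality and (5.7),

$$\hat H_{\theta\theta}\preceq\frac1d\sum_{i,j}\pi_{ij}(\hat\beta)x_{ij}x_{ij}^\top=\hat H^o+o_P(1).$$

So the positive semidefinite form $\hat H-H_*+o_P(1)I$ is $o_P(1)$ on the $\theta$-directions. By (5.4) it is also $o_P(1)$ at $(0,L_2)$, and hence at $u=H_*^{-1}L$. Finally,

$$L^\top\hat H^{-1}L\ge2u^\top L-u^\top\hat Hu=L^\top H_*^{-1}L-o_P(1).\qquad∎$$

#### 5.1.3 Proof of Theorem 4.3

*Part (a).* Here $p\asymp d\asymp n$. Let $\phi$ be a unit top eigenvector of $\mathbf K$, and put $\alpha_i=\|\mathbf K\|\phi_i^2$. Then $d^{-1}\sum_i\alpha_i=n/(md)\ge1/C_0$. We can write

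$$\xi_{ij}=\|\mathbf K\|^{1/2}\phi_i\zeta_j+\xi_{ij}',$$

where the $\zeta_j$ are independent standard normal vectors, independent of $\xi'$, and $\xi_{ij}'\sim N(0,(1-\alpha_i)I)$.

Partition the subjects into at most $Q$ sets $J$ of size at most $p_0/2$, where $Q$ is a constant. Let $P_J$ project onto the orthogonal complement of $\{\zeta_j:j\in J\}$. Its rank $p_J$ is at least $p_0/2$. The variable $|P_J\xi_{ij}|^2$ has law $(1-\alpha_i1_{j\in J})\chi^2_{p_J}$. A union bound gives, simultaneously for all $\beta$ and $J$,

$$\frac{\operatorname{tr}(P_J\nabla_\gamma^2\ell_n(\beta))}{p_J}\le1-\frac1d\sum_i\alpha_i\sum_{j\in J}\pi_{ij}(\beta)+o_P(1).$$

At $\hat\beta$, some $J$ makes the right side at most $1-2c_1+o_P(1)$, where $c_1=1/(2QC_0)$.

Put $H'=\hat H_{\gamma\gamma}+c_1^2I/8$ and $\varphi(y)=y+y^{-1}-2$. The function $\varphi$ is convex and nonnegative, and it is at least $c_1^2$ on $(0,1-c_1]$. By Jensen's inequality, with high probability,

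$$\operatorname{tr}\varphi(H')\ge p_J\,\varphi\big(\operatorname{tr}(P_JH')/p_J\big)\ge p_0c_1^2/2.$$

Also $\operatorname{tr}H'\le(1+c_1^2/8+o_P(1))p_0$. Hence $\operatorname{tr}(H')^{-1}\ge(1+c_1^2/4)p_0$ with high probability.

By rotation invariance we may take $L_2$ uniform on the sphere and independent of $H'$. Since $\|(H')^{-1}\|\le8/c_1^2$, the form $L_2^\top(H')^{-1}L_2$ has conditional mean $\operatorname{tr}(H')^{-1}/p_0$ and variance $O(1/p_0)$. It is a lower bound for $L^\top\hat H^{-1}L$, which proves (a).

For part (b) and Proposition 4.2 we use the convex Gaussian min-max theorem [21]. Let $\mathcal W,\mathcal U$ be compact convex sets, and let $\Psi$ be continuous and convex-concave. Let $G,g,g'$ have independent standard normal entries. The theorem states that, for every real $s$,

$$\mathrm P\Big(\min_{w\in\mathcal W}\max_{u\in\mathcal U}\{u^\top Gw+\Psi(w,u)\}>s\Big)\le2\,\mathrm P\Big(\min_{w\in\mathcal W}\max_{u\in\mathcal U}\{|w|g^\top u+|u|g'^\top w+\Psi(w,u)\}\ge s\Big).$$

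**Lemma 5.1.** *Let $F(Y)=\max_{u\in\mathcal U}\{\langle u,Y\rangle-\psi(u)\}$ on $d\times n$ arrays, where $\mathcal U$ is a polytope and $\psi$ is convex and continuous. Let $X$ be distributed as one coordinate of $(\xi_{ij})$, and let $\chi^2\sim\chi^2_{p_0}$ be independent of $X$. For $a>0$ and real $s$,*

$$\mathrm P\Big(\min_{|\gamma|\le a}F\big((\gamma^\top\xi_{ij})\big)>s\Big)\le2\,\mathrm P\Big(\min_{\|h\|_F\le\chi}F\big(aX+a\mathbf K^{1/2}h\big)\ge s\Big),$$

*where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* The conjugate $\tilde\psi$ of $Y\mapsto F(\mathbf K^{1/2}Y)$ is finite exactly on the polytope $\mathbf K^{1/2}\mathcal U$. It is therefore continuous there [17, Theorem 10.2]. Apply the min-max theorem on this polytope with $\Psi=-\tilde\psi$, and take $w=-ag'/|g'|$. For $\|h\|_F\le|g'|$, use $-|g'||u|\le\langle h,u\rangle$. The claim follows with $X=\mathbf K^{1/2}g$. ∎

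*Part (b).* The failure times split into $\operatorname{rank}(\mathbf K)$ classes. The array $X$ consists of $d\bar m$ independent standard normals, one for each subject and class. Shifting one of them by $u$ contributes $u^2$ to $\|h\|_F^2$.

Let $\lambda=\sqrt{2\log\bar m}$. Move the variable $X_{ii}$ to $\lambda+(d+1-i)/d$, for each $i\le d$. Lower every other variable that exceeds $\lambda$ to $\lambda$. For a standard normal $Z$ we have $\mathrm E(Z-\lambda)_+^2\le1/\bar m$, so the total cost is at most

$$\sum_i(\lambda+1+|X_{ii}|)^2+O_P(d)=(2+o_P(1))\,d\log\bar m.$$

This is less than $\chi^2$ with high probability. After the shift,

$$F(Y):=\max_{i\le d,\ j\in R_i\setminus\{i\}}(Y_{ij}-Y_{ii})\le-1/d.$$

Apply Lemma 5.1 with $a=1$ and $s=-1/(2d)$. With high probability, some $\gamma$ ranks every failing subject strictly first in its risk set. Along this direction $\ell_n$ decreases to its infimum 0, so $\hat\beta$ does not exist. The same argument applies in the $p_0-r$ directions left by a null constraint. Hence $\mathrm{LR}=0$ with high probability. ∎

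#### 5.1.4 Proof of Corollary 4.1

Choose $A$ with $A\Sigma A^\top=I$ and first row $\beta^{*\top}/\sigma$. Then (H.1) holds with $k=1$ and $\theta^*=\sigma$. For the $j$th coordinate vector $L$, we have $L_1=\beta_j^*/\sigma$ and $|AL|^2=(\Sigma^{-1})_{jj}$. So the coordinates in (a) are weak after normalization.

By Jensen's inequality, $\mathrm P(T=1)\ge c\exp(-e^{\sigma^2/2}\int h_0)$. Jensen's inequality also shows that $\int h_0e^{\sigma x}\ge\int h_0$ with probability at least $1/2$. Thus $\mathrm P(\Delta=1)\ge c$ and $d/\bar d\to1$, and all risk sets have size of order $n$.

Given a failing subject and its failure time $t$, the other subjects are i.i.d. An average over them of variables with bounded fourth moments deviates from its mean by a fixed amount with probability $O(n^{-2})$. A union bound over subjects, together with $\mathrm E[\Delta e^{b|x(T)|}]\le C_b$, gives the moment condition in (H.2).

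On $\{T\ge t\}$, the law of $x(t)$ has mass at least $c$ and density at most the standard normal density. So there are two intervals, in a fixed bounded range and a fixed distance apart, each of mass bounded below. By the same union bound, every risk set has at least $cn$ members in each of its two intervals. Thus $\nabla^2\ell_n^o\ge c$ on $[\sigma-2,\sigma+2]$. The score $d\,\nabla\ell_n^o(\sigma)$ is the terminal value of a martingale with variance $O(n)$, so $\hat\theta^o\to\sigma$. This verifies (H.2).

Split $[0,1]$ into $\nu'=\min(\nu,n)$ equal cells. Failure times have a bounded subdensity, so the largest number of failures in a cell is $O_P(n/\nu'+\log n)$. The decay of $K$ gives the same bound for the row sums of $\mathbf K$. Hence $\log m\ge(1-o_P(1))\log\nu'$, and (a) and (b) follow.

In (c), $\operatorname{rank}(\mathbf K)\le\min(\nu,d)$. So $m\le\bar m\le C\nu'$ with high probability, and Theorem 4.3(b) applies. ∎

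### 5.2 Proofs of the propositions

Put $\delta=\varepsilon/8$, $M=m^{1-\delta}$ and $\Lambda=\log m$. By (4.2), $\kappa/2\le(1-4\delta)\Lambda$. For large $m$, it follows that $|\gamma|^2/2\le(1-3\delta)\Lambda$ on $\Theta$.

#### 5.2.1 Proof of Proposition 4.1

Fix $(\theta,\gamma)\in\Theta$ and a unit vector $v=(v_1,v_2)$. Define

$$w_{ij}=nq_{ij}(\theta)e^{\gamma^\top\xi_{ij}-|\gamma|^2/2},\qquad f_{ij}=\min(w_{ij},M),\qquad y_{ij}=v_1^\top x_{ij}+v_2^\top\xi_{ij}.$$

Let $\bar y_{ij}$ be $y_{ij}$ clipped to $[-\Lambda,\Lambda]$.

*Step 1: Truncation.* Let $Q_i$ be the law that picks $j$ with probability $q_{ij}(\theta)$ and then draws $\xi_{ij}\sim N(\gamma,I)$. For any function $F$,

$$\mathrm E\,\frac1n\sum_jw_{ij}F(j,\xi_{ij})=\mathrm E_{Q_i}F.$$

Under $Q_i$ we have $\log w=\log(nq)+|\gamma|^2/2+|\gamma|Z$, with $Z$ standard normal. By (5.1),

$$Q_i(w>M)\le Q_i(nq>m^\delta)+\mathrm P(|\gamma|Z>\delta\Lambda)\le Cm^{-\delta}+m^{-\delta^2/4}.\tag{5.11}$$

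Under $Q_i$, the variable $y$ has mean $O(\sqrt\Lambda)$ and uniformly exponential tails about that mean. Its variance $s_i^2$ is bounded, and

$$\frac1d\sum_is_i^2=v_1^\top\nabla^2\ell_n^o(\theta)v_1+|v_2|^2.$$

For $l=0,1,2$, consider $n^{-1}\sum_jf_{ij}\bar y_{ij}^{\,l}$. By (5.11) and the tail bound on $y$, its mean is within $Cm^{-c}$ of $\mathrm E_{Q_i}y^l$. Its summands are independent, so its variance is at most $\Lambda^4M/n\le\Lambda^4m^{-\delta}$.

Define $b_i,\sigma_i,\Phi\ge0$ by

$$b_i^2=\frac1n\sum_jf_{ij},\qquad\sigma_i^2=\min_{|u|\le\Lambda}\frac1n\sum_jf_{ij}(\bar y_{ij}-u)^2,$$

$$\Phi^2=\frac1d\sum_i\{(b_i-1)^2+(\sigma_i-s_i)^2\}.$$

The preceding moment bounds give $\mathrm E|b_i^2-1|+\mathrm E|\sigma_i^2-s_i^2|\le Cm^{-c}$. Hence

$$\mathrm E\Phi\le Cm^{-c},\qquad\mathrm E|B_i-1|\le Cm^{-c},\tag{5.12}$$

where the second bound also uses (5.11).

*Step 2: Uniformity.* For an array $u$, put $\|u\|_*^2=(dn)^{-1}\sum u_{ij}^2$. The quantity $\sqrt{f_{ij}}$ is at most $\sqrt M$, and it is $\sqrt M/2$-Lipschitz in $\log w_{ij}$. So $\Phi$ is $C\Lambda\sqrt M$-Lipschitz in the arrays $(\log w_{ij})$ and $(y_{ij})$, with respect to $\|\cdot\|_*$.

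Write each subject's array as $\mathbf K^{1/2}G_j$, with $G_j$ a standard Gaussian matrix. As a function of $(G_j)$, $\Phi$ has squared Lipschitz constant at most

$$C\Lambda^2M(1+|\gamma|^2)\frac{\|\mathbf K\|}{dn}\le\frac{C\Lambda^3m^{-\delta}}d.$$

An $\alpha$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2\alpha^2)}$ [3, Theorem 5.6]. Therefore

$$\mathrm P(\Phi>\mathrm E\Phi+m^{-\delta/4})\le\exp(-c\,d\,m^{\delta/2}/\Lambda^3).$$

A $1/m$-net for $(\theta,\gamma,v)$ has logarithmic size at most $Cp\Lambda\le Cd\Lambda^2$. So $\Phi\le Cm^{-c}$ on the whole net with high probability.

For a unit vector $u$, the variable $\|(u^\top\xi_{ij})\|_*$ has mean at most one and squared Lipschitz constant at most $1/(dm)$. A union bound over a $1/2$-net shows that its supremum over $u$ is at most 4 with high probability. On that event, the arrays $\log w$ and $y$ are $C\sqrt\Lambda$-Lipschitz in $(\theta,\gamma,v)$. Each $s_i^2$ is $C$-Lipschitz by (5.1).

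Passing to the nearest net point thus changes $\Phi$ by at most $C\Lambda^{3/2}\sqrt M/m+Cm^{-1/2}$. We conclude that $\sup\Phi\le Cm^{-c}$ with high probability.

*Step 3: The lower bound on $D_n$.* With high probability, the unweighted mean of $\xi_{ij}$ over each $R_i$ has squared norm at most $2C_0p/n\le C\Lambda$. Jensen's inequality and (5.1) then give $\log B_i\ge-C\Lambda$ on $\Theta$, for all $i$.

Also $B_i\ge b_i^2$. If $b_i\ge1/2$, then $(\log B_i)_-\le4|b_i-1|$. The fraction of indices with $b_i<1/2$ is at most $4\Phi^2$. Hence

$$\frac1d\sum_i(\log B_i)_-\le4\Phi+C\Lambda\Phi^2\le Cm^{-c}.\tag{5.13}$$

*Step 4: The Hessian.* Clipping cannot increase a variance, and $\pi_{ij}\ge f_{ij}/(nB_i)$. So $v^\top\nabla^2\ell_nv\ge d^{-1}\sum_i\sigma_i^2/B_i$. Since $1/B_i\ge1-(\log B_i)_+$,

$$\frac{\sigma_i^2}{B_i}\ge\min(\sigma_i,s_i)^2-s_i^2(\log B_i)_+\ge s_i^2-C|\sigma_i-s_i|-C(\log B_i)_+.$$

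By (5.13), $d^{-1}\sum_i(\log B_i)_+\le D_n+Cm^{-c}$. Averaging over $i$ completes the proof. ∎

#### 5.2.2 Proof of Proposition 4.2

The natural trial point $\bar\xi$ can fail when $\kappa>\log m$, because a small fraction of the failing subjects may then dominate the risk sets. Lemma 5.1 lets us leave those subjects unshifted.

Write $q_{ij}=q_{ij}(\hat\theta^o)$ and

$$F(Y)=\frac1d\sum_i\Big\{\log\sum_jq_{ij}e^{Y_{ij}}-Y_{ii}\Big\}.$$

Then $\ell_n(\hat\theta^o,\gamma)-\ell_n^o(\hat\theta^o)=F((\gamma^\top\xi_{ij}))$. By the Gibbs variational formula, $F$ has the form required in Lemma 5.1. Set

$$a=\sqrt\kappa,\qquad t=a-(d\log n)^{-1/4},\qquad J=\{j\le d:aX_{jj}\le\delta\Lambda\}.$$

For $j\in J$, let column $j$ of $h$ be $t$ times column $j$ of $\mathbf K^{1/2}$. Let the other columns be zero. Then

$$\|h\|_F\le t\sqrt d=\sqrt{p_0}-(d/\log n)^{1/4}\le\chi$$

with high probability. It suffices to show that $F(Y)\le-\kappa/2+o_P(1)$ for

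$$Y_{ij}=aX_{ij}+atK_{ij}1_{j\in J}.$$

For $j\le d$ we have $\mathrm P(j\notin J)\le m^{-\delta^2/4}$. Also $at=\kappa+o(1)$. Therefore

$$\frac1d\sum_iY_{ii}=\kappa+o_P(1).\tag{5.14}$$

Put $W_{ij}=e^{aX_{ij}-\kappa/2}$. Since $\log y\le y-1$ and $at\le\kappa$,

$$\frac1d\sum_i\log\sum_jq_{ij}e^{Y_{ij}}\le\frac\kappa2+\frac1d\sum_{i,j}q_{ij}(W_{ij}-1)+E_n,\tag{5.15}$$

where

$$E_n=\frac1d\sum_{i,j}q_{ij}W_{ij}(e^{\kappa K_{ij}}-1)1_{j\in J}.$$

The middle term of (5.15) is $o_P(1)$ by (5.12).

For $j\le d$, the correlation of $X_{ij}$ and $X_{jj}$ is $K_{ij}\in[0,1]$. Hence

$$\mathrm E[W_{ij}1_{j\in J}]\le\mathrm E\big[W_{ij}e^{K_{ij}(\delta\Lambda-aX_{jj})}\big]\le m^\delta e^{-\kappa K_{ij}^2/2}.$$

Using $e^{\kappa K}-1\le\kappa Ke^{\kappa K}$ and $K-K^2/2\le1/2$, we obtain

$$\mathrm EE_n\le\kappa\,m^\delta e^{\kappa/2}\,\frac1d\sum_{i,j\le d}q_{ij}K_{ij}.$$

In the last average, the pairs with $nq_{ij}\le m^\delta$ contribute at most $m^{\delta-1}$. The other pairs contribute at most $C/m$, by (5.1) with $b$ large. Since $e^{\kappa/2}\le m^{1-4\delta}$, we get $\mathrm EE_n\le C\kappa m^{-2\delta}\to0$. Subtracting (5.14) from (5.15) proves the claim. ∎

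## 6 Conclusions and future study

Under (H.1)–(H.3), the number of events per variable does not by itself limit classical Cox inference. For null and local effects, the unpenalized estimator, its standard errors and the likelihood ratio test remain valid up to $p=(2-\varepsilon)d\log m$. This holds without sparsity and without a correct hazard model. In the Gaussian Cox model with covariates redrawn at regular visits, the same threshold marks the end of the estimator's existence.

The results are asymptotic, and the approximation may be slow near the threshold. We have not shown that the range in Theorem 4.2 is optimal, nor that the constant 2 is sharp for continuous covariate paths. The proofs rely on Gaussian nuisance directions with a common time scale. Extensions to non-Gaussian covariates, to groups with different time scales and to false discovery rate control remain open.
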